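# THE EXACT PRICE OF CALIBRATION UNDER DISTRIBUTION DRIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Predicted quantiles should be calibrated, ordered and accurate, even when the data drift. Existing online algorithms enforce particular definitions of calibration, and the accuracy they must give up is understood only in special cases. We determine this loss exactly, for every definition that can be checked from the features and the ranks of the labels among the predicted quantiles. This includes coverage bands, group-conditional coverage and independence tests. The minimax pinball regret equals the least expected cost of steering uniformly random ranks into the accepted set. Given the value function of this control problem, an optimal prediction solves one linear program. The result extends to the continuous ranked probability score (CRPS) and to vector labels. Under CRPS, adversarial drift raises the price of any test by at most a factor of four over knowing the true distribution. Finally, any property that ideal ranks have with positive probability can be guaranteed on every sequence, with bounded regret and with predictions that converge once the drift stops.

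## 1 INTRODUCTION

Decision makers can rely on a predicted 90% quantile only if it behaves like one. The label should fall below it about 90% of the time. This should also hold within each population of interest, and the exceptions should not arrive in clusters. On i.i.d. data, conformal calibration (Vovk et al., 2020) produces independent and uniform ranks, so it meets many such requirements at once.

Under drift, these requirements have to be enforced. Anonymous (n.d.) proposed to start from an existing predictor and adjust it whenever its coverage leaves a confidence band. A system of springs keeps the quantiles ordered, and a PID controller damps oscillation. That paper proves a coverage bound. It supports accuracy and stability only by heuristics and experiments, treats finitely many quantiles, and asks whether the approach extends to other definitions of calibration.

Our goal is to answer this question for all rank-based definitions together. We describe a definition by a *test*, which is an arbitrary set of acceptable sequences of features and ranks. Its *price* is the smallest regret, relative to the initial predictor, that can be guaranteed while passing the test on every sequence. We give an exact formula for the price of every test (Theorem 1). The formula involves no labels and no predictions.

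The main technical step is a reversal of roles. The forecaster's problem in each round is discontinuous and nonconvex, because merging two quantiles removes one of nature's options. We show that it has the same value as a concave problem in which *nature chooses the quantiles and the forecaster chooses the rank*. Moreover, nature's best quantiles in the reversed game are optimal for the forecaster in the real one.

We then show that drift accounts for at most a factor of four of the price under CRPS (Theorem 2). A separate fixed point argument handles all quantile levels over an infinite horizon and proves stability (Theorem 3). The exact formula also holds for optimal transport ranks of vector labels (Theorem 4).

## 2 PROBLEM SETUP AND BACKGROUND

Labels are bounded, and we rescale them to lie in $(0,1]$. The quantile levels are $\alpha_k=k/(K+1)$ for $k=1,\dots,K$. A prediction $Z$ is **feasible** if
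$$0=Z_0\le Z_1\le\dots\le Z_K\le Z_{K+1}=1 .$$
We call $[Z_r,Z_{r+1}]$ the $r$-th **gap**, and say it is **open** if it has positive length. Strict ordering is discussed in Section 3.1.

For $t=1,\dots,T$:

1. Nature shows a feature $X^t$ and a feasible initial prediction $\tilde Z^t$.
2. The forecaster outputs a feasible prediction $Z^t$.
3. Nature shows the label $Y^t\in(0,1]$.

The initial predictor is a black box, so we let nature control it. As in Anonymous (n.d.), nature is **causal**: each move may depend on all earlier ones. In particular $Y^t$ may depend on $Z^t$.

We measure accuracy by the average pinball loss and its regret,
$$L(Z,y)=\frac1K\sum_{k=1}^K\big[\alpha_k(y-Z_k)_++(1-\alpha_k)(Z_k-y)_+\big],\qquad \mathrm{Reg}^t=\sum_{i\le t}\big[L(Z^i,Y^i)-L(\tilde Z^i,Y^i)\big].$$
To compete with a class of predictors, one takes a no-regret learner for that class as the initial predictor.

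### 2.1 Calibration Tests and Their Price

The **rank** $R^t\in\{0,\dots,K\}$ is the index $r$ with $Z^t_r<Y^t\le Z^t_{r+1}$. Thus $Y^t\le Z_k^t$ exactly when $R^t<k$. The **record** at time $t$ is $s^t=(X^1,R^1,\dots,X^t,R^t)$.

**Definition 1.** *A test is any set $S$ of records of length $T$. An algorithm passes $S$ if $s^T\in S$ against every causal nature. The price of $S$ is the infimum, over algorithms that pass $S$, of the worst-case value of $\mathrm{Reg}^T$.*

For example, the $b$-calibration of Anonymous (n.d.) requires $|\#\{i\le t:R^i<k\}-\alpha_kt|\le t\,b(t)$ for all $k$ and $t$. Passing alone is easy, since a prediction with one open gap dictates the rank. The difficulty is to pass with small regret.

An **oracle** that predicts the true conditional quantiles of continuous labels has ranks with the uniform law $\nu$ on $\{0,\dots,K\}$, given the past and the current feature. Its probability of passing, under the least favourable features, is $p(S)=W^0$, where
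$$W^T=\mathbb I_S,\qquad W^{t-1}(s)=\inf_x\sum_r\nu_rW^t(s,x,r).\tag{1}$$

## 3 THE PRICE OF CALIBRATION UNDER DISTRIBUTION DRIFT

Section 3.1 gives the optimal algorithm and the formula for the price. Section 3.2 draws two general consequences. The remaining subsections treat full distributions, stability and vector labels. Proofs are in Appendix A.

### 3.1 An Optimal Prediction Algorithm

Consider first a **steering problem**. In each round a controller sees the feature, picks a distribution $h$ for the next rank, and pays $\kappa(h)$, where $\kappa\ge0$ is continuous. The final record must lie in $S$. The least expected remaining cost is given by
$$C^T(s)=\begin{cases}0&s\in S\\ \infty&s\notin S,\end{cases}\qquad C^{t-1}(s)=\sup_x\min_h\Big\{\kappa(h)+\sum_rh_r\,C^t(s,x,r)\Big\},\tag{2}$$
with $0\cdot\infty=0$. We write $\mathrm{Val}_\kappa(S)=C^0$.

The cost that matches the pinball loss is $\kappa(h)=\psi_K(d(h))$, where
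$$H_k=\sum_{r<k}h_r,\qquad d(h)=\max_k|H_k-\alpha_k|,\qquad \psi_K(u)=\frac1K\sum_{i\ge0}\Big(u-\frac{i}{K+1}\Big)_+ .\tag{3}$$
Here $d(h)$ is the Kolmogorov distance from $h$ to $\nu$. Comparing the sum with its first term and with an integral gives
$$\max\Big\{\frac uK,\frac{u^2}2\Big\}\le\psi_K(u)\le\frac uK+\frac{K+1}{2K}u^2.\tag{4}$$

Now return to prediction. Let $c_r$ be the remaining cost if the next rank is $r$. Call the *pressure* in gap $r$ the sum of $c_r$ and the largest regret that a label in this gap can cause. The forecaster wants to minimize the largest pressure among the open gaps. Our algorithm instead maximizes the smallest pressure among all gaps.

> **Algorithm 1** Maximin Pressure Forecasting
>
> For $t=1,\dots,T$:
> 1. Receive $X^t$ and $\tilde Z^t$. Set $c_r=C^t(s^{t-1},X^t,r)$ for $r=0,\dots,K$.
> 2. Over all $0\le y_0\le Z_1\le y_1\le\dots\le Z_K\le y_K\le1$, maximize
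> $$\min_r\big\{c_r+L(Z,y_r)-L(\tilde Z^t,y_r)\big\}.$$
> 3. Output the maximizing $Z$, receive $Y^t$, and record its rank.

On this domain $L(Z,y_r)$ is linear, and $L(\tilde Z^t,\cdot)$ is a maximum of $K+1$ affine functions. Step 2 is therefore a linear program with $2K+2$ variables.

**Theorem 1.** *Let $S$ be any test and let $\kappa=\psi_K\circ d$.*

*(a) If $\mathrm{Val}_\kappa(S)<\infty$, then Algorithm 1 passes $S$, and $\mathrm{Reg}^t\le\mathrm{Val}_\kappa(S)$ for all $t\le T$ against every causal nature.*

*(b) For every $\varepsilon>0$ there is a causal nature such that, whatever the forecaster does, either $s^T\notin S$ or $\mathrm{Reg}^T\ge\mathrm{Val}_\kappa(S)-\varepsilon$.*

*Hence the price of $S$ is $\mathrm{Val}_\kappa(S)$. If $S$ does not involve features, then*
$$\mathrm{Price}(S)=\min_{\mu:\ \mu(S)=1}\ \mathbb E_\mu\sum_{t=1}^T\psi_K\Big(\max_k\big|\mu(R^t<k\mid R^1,\dots,R^{t-1})-\alpha_k\big|\Big).$$

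Part (b) holds on every run, so it covers randomized algorithms too.

**Strict feasibility.** If all gaps are open, a causal nature can choose any rank, so ties are unavoidable. Anonymous (n.d.) keeps the quantiles strictly ordered by exempting runs on which the "likelihood" $\nu_r/(Z_{r+1}-Z_r)$ of some realized rank is very large. The same exemption works here. Output $(1-\gamma)Z_k+\gamma\alpha_k$, for any $\gamma\in(0,1)$. A label in a formerly closed gap has likelihood $1/\gamma$. Any other label is within $\gamma$ of the original open gap with the same index, and $L$ is 1-Lipschitz in $y$ and in $Z$ (sup norm). So unless some likelihood reaches $1/\gamma$, the test is passed with regret at most $\mathrm{Price}(S)+3\gamma T$.

### 3.2 Which Tests Are Cheap

Suppose an online editor sees the oracle's ranks one at a time and may overwrite each as it arrives. Let $\mathrm{Edit}(S)$ be the least expected number of overwrites that puts the record in $S$, under the least favourable features. The smallest overwriting probability that produces a rank with law $h$ is the total variation distance $\mathrm{TV}(h,\nu)$. Thus $\mathrm{Edit}(S)$ is the value of (2) with that cost.

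**Corollary 1.** *For every test $S$, with $p=p(S)$,*
$$\frac{\mathrm{Edit}(S)}{K^2}\le\mathrm{Price}(S)\le\mathrm{Edit}(S),\qquad \mathrm{Price}(S)\le\frac12\log\frac1p+\frac1K\sqrt{\frac T2\log\frac1p}.$$

For one quantile, the minimax regret is exactly the expected number of edits. For fixed $K$, a family of tests can be passed with $o(T)$ regret if and only if $o(T)$ edits suffice. The second bound says that every guarantee the oracle has with constant probability can be made certain under drift, at regret $O(1+\sqrt T/K)$.

**Computation.** Solving (2) can take exponential time, but Algorithm 1 only needs (2) to hold with "$\ge$". Suppose the test requires $M^t<1/\delta$ for all $t$, where $M$ is a nonnegative supermartingale under the oracle and $M^0=1$. The proof of Corollary 1 gives an explicit $C^t$ in terms of $M^t$ that attains the second bound with $p=1-\delta$. Each round then takes $K+1$ evaluations of $M^t$ and one linear program.

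### 3.3 Full Distributions and the Cost of Drift

Now let the prediction and the initial prediction be distribution functions $F^t,\tilde F^t$ on $[0,1]$. The test reads ranks among the quantiles $Z^t_k=\inf\{z\in[0,1]:F^t(z)\ge\alpha_k\}$. Regret is measured by
$$\mathrm{CRPS}(F,y)=\int_0^1\big(F(z)-\mathbb I(y\le z)\big)^2dz .$$
Call nature **honest** if it draws each $Y^t$ from the announced $\tilde F^t$, regardless of $F^t$. Against an honest nature there is nothing to learn, and all expected regret is caused by the test.

**Theorem 2.** *The price of every test $S$ under CRPS is $\mathrm{Val}_{d^2}(S)$. If it is finite, then for every $\varepsilon>0$ there is an honest nature against which every algorithm, randomized or not, with $s^T\in S$ almost surely has expected regret at least $\frac14\mathrm{Val}_{d^2}(S)-\varepsilon$.*

So an arbitrary initial predictor, arbitrary drift and labels chosen after the prediction together cost at most a factor of four in the worst case. This holds for every $S$, $T$ and $K$.

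### 3.4 All Levels, All Times, and Stability

We next take $K=\infty$ and $T=\infty$. The forecaster outputs a continuous nondecreasing quantile function $Q^t$ from $[0,1]$ onto $[0,1]$, with distribution function $F^t$. The rank becomes $V^t=\min\{v:Q^t(v)\ge Y^t\}$. Then $Y^t\le Q^t(\alpha)$ exactly when $V^t\le\alpha$.

**Theorem 3.** *Let $S\subseteq[0,1]^{\mathbb N}$ be a Borel set that has probability $p>0$ under i.i.d. uniform ranks, and let $\varepsilon>0$. There is a deterministic algorithm with three properties.*

1. *Calibration: $(V^1,V^2,\dots)\in S$ against every causal nature.*
2. *Accuracy: its CRPS regret is at most $\frac12\log\frac1p+\varepsilon$ at all times, against every causal nature.*
3. *Stability: suppose that after some fixed time every label has the same law $G$, conditionally on all earlier moves. Then $F^t\to G$ weakly, almost surely. The algorithm knows neither the time nor $G$.*

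With $p=1$, we may take any countable list of almost sure laws of i.i.d. uniform variables. One example is the law of the iterated logarithm for every finite pattern of misses at rational levels. The ranks obey all of them on every sequence, at total regret $\varepsilon$. The algorithm uses a fixed point theorem, and we make no claim about its running time.

### 3.5 Vector Labels

Let labels lie in a compact convex set $\mathcal Y\subset\mathbb R^m$ with nonempty interior. We use optimal transport ranks (Carlier et al., 2016; Chernozhukov et al., 2017) with a finite reference distribution. Fix distinct points $v_0,\dots,v_K\in\mathbb R^m$ with probabilities $\nu_r>0$. A prediction is a vector $a\in\mathbb R^{K+1}$, with cells and loss
$$A_r(a)=\Big\{y\in\mathcal Y: v_r\cdot y-a_r=\max_j(v_j\cdot y-a_j)\Big\},\qquad L(a,y)=\max_j(v_j\cdot y-a_j)+\nu\cdot a .$$
This loss is the Kantorovich dual objective, and it generalizes the pinball loss.

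A prediction is feasible if all its cells are nonempty. A cell is open if it has nonempty interior. The open cells cover $\mathcal Y$, and the rank of a label is the index of an open cell containing it, with ties broken by any rule. A **configuration** is a tuple $(a,y_0,\dots,y_K)$ with $y_r\in A_r(a)$ for every $r$. Algorithm 1 now maximizes over configurations, which is a convex program. Define
$$\kappa^*(h)=\max\ \sum_rh_r\big[L(a,y_r)-L(\tilde a,y_r)\big],\tag{5}$$
where the maximum is over configurations and feasible $\tilde a$.

**Theorem 4.** *Parts (a) and (b) of Theorem 1 hold for vector labels with $\kappa=\kappa^*$. Moreover,*
$$\mathrm{Price}(S)\le\operatorname{diam}(\mathcal Y)\,\max_{r,j}\|v_r-v_j\|\,\sqrt{\tfrac T2\log\tfrac1{p(S)}} .$$

## 4 RELATED WORK

For one quantile, adaptive conformal inference (Gibbs & Candès, 2021) and quantile tracking (Angelopoulos et al., 2023) guarantee long-run coverage on every sequence. Decaying step sizes add convergence on i.i.d. data (Angelopoulos et al., 2024). For several ordered quantiles, Ding et al. (2025) prove coverage and regret bounds using lazy isotonic projection, and T. Liu et al. (2026) reduce the dependence of the coverage error on $K$ to $\sqrt{\log K}$. Bastani et al. (2022), Deshpande et al. (2023) and Marx et al. (2024) treat other definitions that can be written as time averages. These works give upper bounds, whereas we find the minimax value for an arbitrary rank test.

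The closest results concern the cost of a coverage constraint at one level, measured on i.i.d. data. Gui et al. (2026) show that coverage error $O(t^{-\beta})$ forces order $T^{\max(1/2,\beta)}$ disagreements with an oracle, and attain this by truncation. M. Liu (2026) finds the order of the excess set size under a one-sided quota. His method conditions Bernoulli errors on the quota and applies Pinsker's inequality. Our bound in terms of $p(S)$ uses the same device, which goes back to Marton (1986). Online control of random sequences was studied by Lichtenstein et al. (1989).

Exact stochastic descriptions of minimax regret go back to Cover (1965); see also Abernethy et al. (2009). The usual exchange of minimum and maximum does not apply directly to our game, since nature sees the prediction and the payoff is not convex in it. Lemma 1 supplies the missing step. Its proof adjusts one coordinate at a time and compares two predictions where they differ most. Both moves are familiar from semi-discrete transport (Oliker & Prussner, 1988).

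Randomized forecasters can pass general tests with high probability if nature cannot see their coins (Sandroni, 2003; Vovk & Shafer, 2005). Deterministic defensive forecasting handles tests that are continuous in the forecast (Vovk et al., 2005), and experts that depend continuously on it (Chernov et al., 2010). Theorem 3 adapts that method to arbitrary Borel tests of the ranks. It also uses the mixability of CRPS (V'yugin & Trunov, 2019).

## 5 EXAMPLES

We evaluate the price for several tests. In the first three, $K=1$, so the price is the expected number of edits. The proofs work for a single quantile at any level $\alpha$, with $\nu=(\alpha,1-\alpha)$; see the end of the proof of Lemma 3. Let $N^t$ count the covered labels up to time $t$.

**Coverage bands.** Require $l_t\le N^t\le u_t$ for all $t$, where $l_t\le u_t$ are integers that start at 0 and grow by 0 or 1 per step. The lazy editor, which is the truncation of Gui et al. (2026), overwrites only when the count would leave the band. It is optimal. Indeed, an edit by a competing editor raises the distance between the two counts by at most one, and a lazy edit lowers it by one. So the price is the expected number of truncations of a Bernoulli walk.

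For the median and the band $|N^t-t/2|\le D$ with integer $D\ge1$, the process $2N^t-t$ is a reflected simple walk on $\{-2D,\dots,2D\}$. It spends a fraction $1/(4D)$ of its time at the endpoints, and half of those visits cause an edit. The price is $T/(8D)+O_D(1)$.

**Final coverage.** Require only $l\le N^T\le u$, for integers $0\le l\le u\le T$. An editor that waits until it is forced makes all its edits in one direction and, if it edits at all, finishes at the nearer endpoint. The price is exactly $\mathbb E\,\mathrm{dist}(\mathrm{Binomial}(T,\alpha),[l,u])$.

**No clustered misses.** Require that the $n$ labels after each miss be covered, and put $\beta=1-\alpha$. Keeping every permitted miss retains as many misses as possible, so this is optimal. If $J$ misses are kept, between $n(J-1)$ and $nJ$ steps are blocked. Also $\mathbb EJ$ is $\beta$ times the expected number of unblocked steps. Hence the price $\beta T-\mathbb EJ$ is within 1 of $n\beta^2T/(1+n\beta)$.

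**Many conditional guarantees.** Let $K$ be arbitrary and take $n$ checking rules. Each rule names a level and selects time steps using the current feature and the past record. Let $E_i^t$ be the number of covered labels minus its target, over the steps selected by rule $i$. With $\eta=\sqrt{8\log(4n)/T}$, Hoeffding's lemma shows that
$$M^t=\frac1{2n}\sum_{i,\pm}\exp(\pm\eta E_i^t-\eta^2t/8)$$
is a supermartingale under the oracle. Apply Section 3.2 with $\delta=1/2$. We obtain an algorithm that runs in time polynomial in $n$ and $K$ and guarantees, for all $i$ and all $t\le T$,
$$|E_i^t|\le\sqrt{\tfrac T2\log(4n)},\qquad \mathrm{Reg}^t\le0.35+0.59\sqrt T/K .$$
The regret does not depend on the number of rules, and it is below 1 once $K\ge\sqrt T$.

## 6 CONCLUSION

We reduced calibrated regression under drift to a stochastic control problem on ranks, with no loss, for every rank-based definition of calibration. We also showed that calibration, ordering, bounded regret and stability can hold together at all quantile levels. Two questions remain. One is the exact price of tests that also read the predicted values. The other is an efficient version of Theorem 3.

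## REFERENCES

J. Abernethy, A. Agarwal, P. Bartlett, and A. Rakhlin. A stochastic view of optimal regret through minimax duality. *COLT*, 2009.

A. Angelopoulos, E. Candès, and R. Tibshirani. Conformal PID control for time series prediction. *NeurIPS*, 2023.

A. Angelopoulos, R. Barber, and S. Bates. Online conformal prediction with decaying step sizes. *ICML*, 2024.

Anonymous. Provably calibrated regression under distribution drift. Manuscript under double-blind review, n.d.

O. Bastani, V. Gupta, C. Jung, G. Noarov, R. Ramalingam, and A. Roth. Practical adversarial multivalid conformal prediction. *NeurIPS*, 2022.

G. Carlier, V. Chernozhukov, and A. Galichon. Vector quantile regression: an optimal transport approach. *Annals of Statistics*, 2016.

A. Chernov, Y. Kalnishkan, F. Zhdanov, and V. Vovk. Supermartingales in prediction with expert advice. *Theoretical Computer Science*, 2010.

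V. Chernozhukov, A. Galichon, M. Hallin, and M. Henry. Monge–Kantorovich depth, quantiles, ranks and signs. *Annals of Statistics*, 2017.

T. Cover. Behavior of sequential predictors of binary sequences. *Fourth Prague Conference on Information Theory*, 1965.

S. Deshpande, C. Marx, and V. Kuleshov. Calibrated regression against an adversary without regret. arXiv:2302.12196, 2023.

T. Ding, I. Gibbs, and R. Tibshirani. Calibrated multi-level quantile forecasting. arXiv:2512.23671, 2025.

I. Gibbs and E. Candès. Adaptive conformal inference under distribution shift. *NeurIPS*, 2021.

Y. Gui, R. Barber, and C. Ma. The cost of enforcing long-run coverage: a phase transition in online conformal prediction. arXiv:2611.21542, 2026.

A. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

D. Lichtenstein, N. Linial, and M. Saks. Some extremal problems arising from discrete control processes. *Combinatorica*, 1989.

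M. Liu. The price of hard coverage constraints in online conformal prediction. arXiv:2611.22646, 2026.

T. Liu, E. Dobriban, and F. Orabona. A black-box reduction from regret to multi-level coverage. arXiv:2611.12059, 2026.

K. Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 1986.

C. Marx, V. Kuleshov, and S. Ermon. Calibrated probabilistic forecasts for arbitrary sequences. arXiv:2409.19157, 2024.

V. Oliker and L. Prussner. On the numerical solution of the equation $z_{xx}z_{yy}-z_{xy}^2=f$ and its discretizations, I. *Numerische Mathematik*, 1988.

A. Sandroni. The reproducible properties of correct forecasts. *International Journal of Game Theory*, 2003.

V. Vovk and G. Shafer. Good randomized sequential probability forecasting is always possible. *JRSS B*, 2005.

V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. *AISTATS*, 2005.

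V. Vovk, I. Petej, P. Toccaceli, A. Gammerman, E. Ahlberg, and L. Carlsson. Conformal calibrators. *COPA*, 2020.

V. V'yugin and V. Trunov. Online learning with continuous ranked probability score. *COPA*, 2019.

## A PROOFS

We use the following standard facts.

- *Minimax theorem.* For a continuous concave–convex function on a product of compact convex sets, the maximum and minimum commute.
- *Schauder's theorem.* A continuous self-map of a nonempty compact convex subset of a normed space has a fixed point.
- *Pinsker's inequality.* $\mathrm{TV}^2\le\mathrm{KL}/2$.
- *Hoeffding's lemma.* If $f$ takes values in an interval of length $\ell$, then $\mathbb Ee^{\eta f}\le\exp(\eta\mathbb Ef+\eta^2\ell^2/8)$.
- *CRPS identities.* CRPS is twice the integral over $\alpha\in(0,1)$ of the pinball loss of the $\alpha$-quantile. Also $\mathbb E_{Y\sim G}[\mathrm{CRPS}(F,Y)-\mathrm{CRPS}(G,Y)]=\|F-G\|_2^2$.

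### Proof of Theorems 1 and 4

We work in the setting of Section 3.5 and proceed in three steps.

1. One round has the same value as the reversed game (Lemma 1).
2. The reversed game is concave, and its dual is one step of the steering problem (Lemma 2).
3. For scalar labels the steering cost is $\psi_K\circ d$ (Lemma 3).

Adding a constant to all coordinates of $a$ changes neither the cells nor the loss. Normalized by $\nu\cdot a=0$, the configurations form a convex set, since they are defined by $y_r\in\mathcal Y$ and the linear inequalities
$$a_r-a_j\le(v_r-v_j)\cdot y_r\qquad\text{for all }r,j.\tag{6}$$
This set is compact by (6). It is nonempty, as we may take $y_r=y$ and $a_r=v_r\cdot y$ up to a constant. The normalized feasible predictions are its projection, so they also form a compact convex set. It follows that $\kappa^*$ is continuous, and taking $\tilde a=a$ shows $\kappa^*\ge0$.

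Fix $c\in[0,\infty]^{K+1}$ with at least one finite entry. For feasible $\tilde a$ put
$$\lambda(c,\tilde a)=\max_{\text{configurations}}\ \min_r\big\{c_r+L(a,y_r)-L(\tilde a,y_r)\big\}.\tag{7}$$

**Lemma 1.** *Let $(a,y_0,\dots,y_K)$ attain $\lambda=\lambda(c,\tilde a)$.*

*(a) For every open cell $A_r(a)$ and every $y\in A_r(a)$, we have $c_r+L(a,y)-L(\tilde a,y)\le\lambda$.*

*(b) For every prediction $a'$ and every $\varepsilon>0$, some interior point $y$ of $\mathcal Y$ lies in exactly one cell $A_r(a')$ and satisfies $c_r+L(a',y)-L(\tilde a,y)\ge\lambda-\varepsilon$.*

**Lemma 2.** $\displaystyle\max_{\tilde a}\lambda(c,\tilde a)=\min_h\{h\cdot c+\kappa^*(h)\}$.

**Lemma 3.** *The setting of Section 2 is the case $\mathcal Y=[0,1]$, $v_r=r/K-1/2$, $\nu_r=1/(K+1)$, with the label $0$ excluded. In this case $\kappa^*=\psi_K\circ d$.*

We first complete the proof using these lemmas.

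*Part (a).* Let $C^t\ge0$ be any functions such that $C^T=\infty$ outside $S$, the recursion (2) holds with "$\ge$", and $C^0<\infty$. Suppose $C^{t-1}(s^{t-1})<\infty$. Then the vector $c$ in Algorithm 1 has a finite entry. The rank indexes an open cell, so Lemmas 1(a) and 2 give
$$C^t(s^t)+L(a^t,Y^t)-L(\tilde a^t,Y^t)\le\lambda(c,\tilde a^t)\le\min_h\{h\cdot c+\kappa^*(h)\}\le C^{t-1}(s^{t-1}).$$
By induction $C^t(s^t)+\mathrm{Reg}^t\le C^0$. Hence $\mathrm{Reg}^t\le C^0$. Also $C^T(s^T)<\infty$, which means $s^T\in S$.

*Part (b).* Let $C^t$ solve (2) exactly. Every finite value of the inner minimum in (2) is at most $T\max\kappa^*$. So if $C^{t-1}(s^{t-1})=\infty$, some feature makes every $c_r$ infinite. Nature plays such features from then on, and the test fails.

Otherwise nature picks a feature within $\varepsilon/(2T)$ of the supremum in (2), and an initial prediction attaining the maximum in Lemma 2. After seeing the prediction, it picks the label from Lemma 1(b) with accuracy $\varepsilon/(2T)$. Then $C^t(s^t)+\mathrm{Reg}^t$ falls by at most $\varepsilon/T$ in each round. If $s^T\in S$, we obtain $\mathrm{Reg}^T\ge C^0-\varepsilon$. Only interior labels are used, so excluding the label $0$ in the scalar case does no harm.

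Without features, (2) is the dynamic program for the minimum over $\mu$ in Theorem 1. The numerical bound in Theorem 4 is proved with Corollary 1 below. □

*Proof of Lemma 1.* An open cell is convex, so it is the closure of its interior. An interior point of a cell lies in no other cell, because the $v_r$ are distinct.

(a) Suppose the inequality fails at some $y$ in an open cell $r$. By continuity we may take $y$ in the interior of that cell. Replace $y_r$ by $y$, and raise $a_r$ by a small $\eta>0$. The point $y$ stays in cell $r$, and the other cells can only grow. So the result is still a configuration.

For $j\ne r$, the loss $L(a,y_j)=v_j\cdot y_j-a_j+\nu\cdot a$ increases by $\nu_r\eta$. Hence the $j$-th term of (7) now exceeds $\lambda$. The $r$-th term also exceeds $\lambda$ if $\eta$ is small. This contradicts maximality.

(b) Normalize so that $\nu\cdot a=\nu\cdot a'=0$. Then $\Delta=\max_r(a_r-a'_r)\ge0$. Let $I$ be the set of indices attaining $\Delta$. For $r\in I$ and any $j$,
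$$v_r\cdot y_r-a'_r=v_r\cdot y_r-a_r+\Delta\ \ge\ v_j\cdot y_r-a_j+\Delta\ \ge\ v_j\cdot y_r-a'_j,$$
and the last inequality is strict if $j\notin I$. This has two consequences.

First, for every $r\in I$ we have $y_r\in A_r(a')$ and $L(a',y_r)=L(a,y_r)+\Delta$. Therefore $c_r+L(a',y_r)-L(\tilde a,y_r)\ge\lambda$.

Second, the cells $A_j(a')$ with $j\in I$ cover a neighbourhood in $\mathcal Y$ of each such $y_r$. That neighbourhood has positive volume, so one of these cells is open.

Choose $r\in I$ with $A_r(a')$ open, and take $y$ in its interior, close to $y_r$. □

*Proof of Lemma 2.* Write the minimum in (7) as a minimum over distributions $h$ supported on $\{r:c_r<\infty\}$. On configurations the objective is
$$\sum_rh_r\big[c_r+v_r\cdot y_r-a_r+\nu\cdot a-L(\tilde a,y_r)\big].$$
It is linear in $h$. It is jointly concave in $(a,y_0,\dots,y_K,\tilde a)$, because $L$ is a maximum of jointly linear functions. The minimax theorem and (5) give the claim. All other $h$ have $h\cdot c=\infty$. □

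*Proof of Lemma 3.* Identify $a$, up to a constant, with $Z$ through $Z_k=K(a_k-a_{k-1})$. Then $v_ky-a_k\ge v_{k-1}y-a_{k-1}$ exactly when $y\ge Z_k$, with equality at $y=Z_k$. So all cells are nonempty exactly when $Z$ is feasible, and then cell $r$ is gap $r$. The rank of a label in $(0,1]$ indexes an open gap. Taking $a_0=0$ and using $\sum_{r\ge k}\nu_r=1-\alpha_k$, we get
$$L(Z,y)=\frac1K\sum_k\big[(y-Z_k)_++(1-\alpha_k)(Z_k-y)\big]=\max_r\Big(\frac{ry}K-a_r\Big)+\nu\cdot a-\frac y2=L(a,y).$$

To compute (5), fix a configuration and let $G$ be the distribution with mass $h_r$ at $y_r$. The expected pinball loss of a value $z$ at level $\alpha$ is a constant plus $\int_0^z(G(\theta)-\alpha)\,d\theta$. It is minimized at the quantiles of $G$, which are feasible. So the maximum over $\tilde a$ in (5) equals
$$\int_0^1\frac1K\sum_k\Big[(G(\theta)-\alpha_k)_+\,\mathbb I(\theta<Z_k)+(\alpha_k-G(\theta))_+\,\mathbb I(\theta\ge Z_k)\Big]d\theta .$$
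The integrand vanishes for $\theta<y_0$ and for $\theta\ge y_K$. For $\theta\in[y_{j-1},y_j)$ we have $G(\theta)=H_j$. We also have $Z_k\le\theta$ for $k<j$, and $Z_k>\theta$ for $k>j$. The integrand is then at most
$$\frac1K\Big[\sum_{k\ge j}(H_j-\alpha_k)_++\sum_{k\le j}(\alpha_k-H_j)_+\Big]=\psi_K(|H_j-\alpha_j|),$$
where the equality uses $0\le H_j\le1$. Hence $\kappa^*(h)\le\psi_K(d(h))$.

For equality, choose $j$ attaining $d(h)$. Put $y_r=0$ for $r<j$ and $y_r=1$ for $r\ge j$. This determines every $Z_k$ except $Z_j$. Put $Z_j=1$ if $H_j\ge\alpha_j$, and $Z_j=0$ otherwise.

For a single quantile at any level $\alpha$, take $\nu=(\alpha,1-\alpha)$ and $(v_0,v_1)=(\alpha-1,\alpha)$. The same calculation gives $\kappa^*(h)=|h_0-\alpha|=\mathrm{TV}(h,\nu)$. □

### Proof of Corollary 1 and the bound in Theorem 4

Write $d=d(h)$ and $\mathrm{TV}=\mathrm{TV}(h,\nu)$. Then $d\le\mathrm{TV}\le Kd$. Since $d\le K/(K+1)$, at most $K$ terms of the sum in (3) are positive. Therefore
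$$\mathrm{TV}/K^2\le d/K\le\psi_K(d)\le d\le\mathrm{TV}.$$
The value of (2) is monotone and positively homogeneous in $\kappa$, so the first claim follows.

Next suppose that $\kappa(h)\le A\,\mathrm{KL}(h\|\nu)+B$ with $A,B>0$. Let $W^t\in[0,1]$ satisfy $W^T=0$ outside $S$ and $\sum_r\nu_rW^t(s,x,r)\ge W^{t-1}(s)$. Define
$$C^t=A\log(1/W^t)+B(T-t).\tag{8}$$
If $W^{t-1}(s)>0$, choose $h_r\propto\nu_rW^t(s,x,r)$. Then
$$\kappa(h)+\sum_rh_rC^t(s,x,r)\le-A\log\sum_r\nu_rW^t(s,x,r)+B(T-t+1)\le C^{t-1}(s).$$
So (8) satisfies (2) with "$\ge$". If $W^0>0$, the proof of part (a) shows that Algorithm 1 passes with regret at most $A\log(1/W^0)+BT$.

We may take $W$ from (1), which gives $W^0=p(S)$. For the supermartingale test we may instead take $W^t=1-\delta M^t$ until the test fails, and $W^t=0$ from then on. This gives $W^0=1-\delta$.

For scalar labels and any $\theta>0$, (4) and Pinsker's inequality give
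$$\psi_K(d)\le d^2+\frac dK\le\frac{1+\theta}2\,\mathrm{KL}(h\|\nu)+\frac1{4\theta K^2}.$$
Optimizing $\theta$ proves the second claim.

For vector labels, couple $r\sim h$ and $j\sim\nu$ so that $\Pr(r\ne j)=\mathrm{TV}$. Then
$$\mathbb EL(\tilde a,y_r)\ge\mathbb E[v_j\cdot y_r-\tilde a_j]+\nu\cdot\tilde a=\mathbb E[v_j\cdot y_r].$$
By (6),
$$\mathbb EL(a,y_r)=\mathbb E[v_r\cdot y_r-a_r+a_j]\le\mathbb E[v_r\cdot y_r+(v_j-v_r)\cdot y_j].$$
The difference is at most $\mathbb E[(v_r-v_j)\cdot(y_r-y_j)]$. Hence $\kappa^*(h)\le\operatorname{diam}(\mathcal Y)\max_{r,j}\|v_r-v_j\|\,\mathrm{TV}$. Now use $\mathrm{TV}\le\frac\theta2\mathrm{KL}+\frac1{4\theta}$ and optimize $\theta$. □

### Proof of Theorem 2

*The exact price.* Refine the levels to $K'$ equally spaced ones, with $K'+1$ a multiple of $K+1$. The fine rank determines the coarse rank, so $S$ is also a test for the fine game.

As a function of $\alpha$, the pinball loss of the $\alpha$-quantile of $F$ has total variation at most 2. The level $k/(K'+1)$ lies in $[(k-1)/K',k/K']$. So the average pinball loss $L'$ of the $K'$ quantiles of $F$ is a Riemann sum, and $|\mathrm{CRPS}-2L'|\le4/K'$.

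Every distribution gives a feasible quantile vector. Conversely, every feasible vector comes from a distribution, by linear interpolation of the quantile function. Strategies of both players thus transfer between the two games. By Theorem 1, the CRPS price is within $8T/K'$ of the value of the fine steering problem with cost $2\psi_{K'}\circ d$. The two are infinite together.

By (4), $u^2\le2\psi_{K'}(u)\le u^2+3/K'$ on $[0,1]$. So replacing that cost by $d^2$ changes the value by at most $3T/K'$. With cost $d^2$, the fine and coarse problems have the same value. Indeed, coarsening $h$ cannot increase $d(h)$, and spreading each coarse mass evenly over its fine ranks leaves $d(h)$ unchanged. Letting $K'\to\infty$ gives the price $\mathrm{Val}_{d^2}(S)$.

*The honest nature.* We need one more lemma.

**Lemma 4.** *Let $c\in[0,\infty]^{K+1}$ have a finite entry, and let $\rho=\min_h\{h\cdot c+d(h)^2/4\}$. There is a continuous distribution $G$ such that, for every prediction $F$, the rank $R$ of $Y\sim G$ satisfies $\mathbb Ec_R+\|F-G\|_2^2\ge\rho$.*

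Let $C^t$ solve (2) with $\kappa=d^2/4$, so that $C^0=\frac14\mathrm{Val}_{d^2}(S)$. Nature picks a feature within $\varepsilon/T$ of the supremum. It announces the $G$ of Lemma 4 and draws the label from it. If $C^t(s^t)$ ever becomes infinite, nature forces failure through the features, as in Theorem 1(b). So this has probability zero for an algorithm that passes almost surely. By Lemma 4, $\mathbb E[C^t(s^t)+\mathrm{Reg}^t]$ falls by at most $\varepsilon/T$ per round. Hence $\mathbb E\,\mathrm{Reg}^T\ge C^0-\varepsilon$. □

*Proof of Lemma 4.* We have
$$d(h)^2/4=\max\big\{\eta\sigma(H_k-\alpha_k)-\eta^2:\ \eta\in[0,1],\ 1\le k\le K,\ \sigma=\pm1\big\}.$$
Apply the minimax theorem to distributions $h$ supported where $c$ is finite. It gives a probability distribution $\omega$ on triples $(\eta,k,\sigma)$ such that
$$h\cdot c+\mathbb E_\omega\big[\eta\sigma(H_k-\alpha_k)-\eta^2\big]\ge\rho\qquad\text{for all }h.\tag{9}$$
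On $[0,1]$ define
$$g_{\eta,k,\sigma}(u)=\frac{\eta}{(u-\alpha_k)^2}\,\mathbb I\big(\sigma(u-\alpha_k)\ge\eta\big),$$
and let it be zero if $\eta=0$. Its integral is less than 1. So $g=\mathbb E_\omega g_{\eta,k,\sigma}+\gamma$ has integral 1 for some constant $\gamma>0$. Let $G$ have quantile function $G^{-1}(u)=\int_0^ug$, which is continuous and strictly increasing.

Fix $F$, and let $h$ be the law of the rank, so that $H_k=G(Z_k)$. Put $e(u)=F(G^{-1}(u))-u$. Then $\|F-G\|_2^2=\int_0^1e^2g$.

If $\alpha_k<u<H_k$, then $G^{-1}(u)<Z_k$, so $F(G^{-1}(u))<\alpha_k$. If $H_k<u<\alpha_k$, then $F(G^{-1}(u))\ge\alpha_k$. In both cases $e(u)^2\ge(u-\alpha_k)^2$. Hence
$$\int_0^1e^2g_{\eta,k,\sigma}\ \ge\ \eta\big(\sigma(H_k-\alpha_k)-\eta\big)_+ .$$
Averaging over $\omega$ and using (9) proves the lemma. □

### Proof of Theorem 3

We keep the oracle's conditional probability of passing above an exponential sum of regrets.

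*Passing probability.* Put $w_0=pe^{-2\varepsilon}$. By inner regularity there is a compact $S'\subseteq S$ of probability $p'>w_0$. Let $W^t(v^1,\dots,v^t)$ be the probability that an i.i.d. uniform continuation of $v^1,\dots,v^t$ lies in $S'$. Then $W^0=p'$ and $\int W^t\,dv^t=W^{t-1}$. Since $S'$ is closed, Fatou's lemma shows that $W^t$ is upper semicontinuous.

*Comparators.* Let $B_1,B_2,\dots$ be the closed balls in $L^2[0,1]$ with positive rational radii and centres in a countable dense set of distribution functions. Let $\Pi_iF$ be the projection of $F$ onto $B_i$. It is a convex combination of $F$ and the centre, so it is a distribution function, and it is continuous in $F$. In round $t$, let $\Pi_0F=\tilde F^t$. Define
$$f_i(F,y)=\mathrm{CRPS}(F,y)-\mathrm{CRPS}(\Pi_iF,y)\in[-1,1],$$
and let $\mathrm{Reg}_i^t$ be its sum over the first $t$ rounds. Choose $w_i>0$ for $i\ge1$ with $\sum_{i\ge0}w_i<p'$, and put
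$$M^t=\sum_{i\ge0}w_i\exp(2\,\mathrm{Reg}_i^t).$$

For $Y\sim F$, the mean of $f_i(F,Y)$ is $-\|F-\Pi_iF\|_2^2$. The derivative of $f_i$ in $y$ is $2(F-\Pi_iF)(y)$ almost everywhere, so its range has length at most $2\|F-\Pi_iF\|_2$. If $Q$ is the quantile function of $F$, Hoeffding's lemma gives
$$\int_0^1e^{2f_i(F,Q(v))}\,dv\le1.\tag{10}$$

*One round.* We maintain $M^t<W^t(V^1,\dots,V^t)$. This holds at $t=0$. Suppose the difference after round $t-1$ is $\zeta\in(0,1]$. For a candidate prediction $Q$ with distribution function $F$, put
$$\phi(Q,v)=W^t(V^1,\dots,V^{t-1},v)-\sum_iw_i\exp\big(2\,\mathrm{Reg}_i^{t-1}+2f_i(F,Q(v))\big).$$
The series converges uniformly. Also $\|F-F'\|_2^2\le\|F-F'\|_1=\|Q-Q'\|_1$. So $Q\mapsto\phi(Q,\cdot)$ is continuous in the sup norm, and $\phi(Q,\cdot)$ is upper semicontinuous. By (10), $\int_0^1\phi(Q,v)\,dv\ge\zeta$.

Let $g_Q=(\phi(Q,\cdot)-\zeta/2)_+$. Then $0\le g_Q\le1$ and $\int g_Q\ge\zeta/2$. Define
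$$\Gamma(Q)(v)=\int_0^vg_Q\Big/\int_0^1g_Q .$$
The nondecreasing $(2/\zeta)$-Lipschitz maps of $[0,1]$ onto itself form a nonempty compact convex set, and $\Gamma$ maps it continuously into itself. By Schauder's theorem $\Gamma$ has a fixed point, which we output as $Q^t$.

The pairs of a history and a fixed point form a Borel set with nonempty compact sections. Such a set has a Borel selection (Kechris, 1995, Theorem 18.18), so the algorithm can be taken to be measurable.

Let $Y^t\in(0,1]$ be any label. Then $V^t>0$ and $Q^t(V^t)=Y^t$, while $Q^t(v)<Y^t$ for all $v<V^t$. Since $Q^t=\Gamma(Q^t)$, the function $g_{Q^t}$ is positive at points arbitrarily close to $V^t$. Upper semicontinuity gives
$$W^t-M^t=\phi(Q^t,V^t)\ge\zeta/2>0,$$
so the invariant is preserved.

*Calibration.* Since $W^t>0$ for every $t$, each prefix of the rank sequence extends to a point of $S'$. As $S'$ is closed, the whole sequence lies in $S'\subseteq S$.

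*Accuracy.* Since $M^t<1$, we have $\mathrm{Reg}_i^t\le\frac12\log(1/w_i)$ for all $i$ and $t$. For $i=0$ this bound is $\frac12\log\frac1p+\varepsilon$.

*Stability.* Suppose the labels have conditional law $G$ after time $\tau$, and let $G\in B_i$. For $t>\tau$, the conditional mean of $f_i(F^t,Y^t)$ is
$$\|F^t-G\|_2^2-\|\Pi_iF^t-G\|_2^2\ \ge\ \|F^t-\Pi_iF^t\|_2^2,$$
because $\Pi_i$ projects onto a convex set containing $G$. Therefore
$$\sum_{t>\tau}\mathbb E\,\mathrm{dist}(F^t,B_i)^2\le\tfrac12\log(1/w_i)+\tau<\infty,$$
and $\mathrm{dist}(F^t,B_i)\to0$ almost surely. There are balls $B_i$ of arbitrarily small radius that contain $G$. Hence $\|F^t-G\|_2\to0$ almost surely, which implies weak convergence. □
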